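\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\def\bbe{{\mathbb E}}
\def\bbp{{\mathbb P}}
\def\bbr{{\mathbb R}}
\def\bbz{{\mathbb Z}}
\def\Var{\mathop{\rm Var}\nolimits}

\begin{document}
\title{The Least Shift in Dimension Free Concentration for Infinitely
Divisible Vectors with IID Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lipschitz functions of an infinitely divisible vector in $\bbr^d$, with iid
components having an exponential moment, have a dimension free exponential
tail beyond their mean plus a shift. A shift of order $\sqrt d$ is known to
suffice. We show that the least shift is $(c+o(1))d^{1/3}$, and compute $c$
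from the gaps in the support of a component. Without gaps, $c=0$, and we
treat two such cases. With finitely many jump sizes, the shift depends on
their Diophantine properties. With gamma type jumps, every exponent in
$(0,1/3)$ occurs.
\end{abstract}

How far above its mean must a Lipschitz function of an infinitely divisible
vector be before its tail becomes dimension free? This note computes that
distance and relates it to the L\'evy measure.

Let $X=(X_1,\dots,X_d)$ have iid components, distributed as a variable $\xi$
with law $\mu$ and characteristic function
$$\bbe e^{it\xi}=\exp\left\{it\gamma+\int_{\bbr}
(e^{itu}-1-itu{\bf 1}_{|u|\le1})\tilde\nu(du)\right\},
\qquad \tilde\nu\not\equiv0 .$$
We always assume that $M=\sup\{t:\bbe e^{t|\xi|}<+\infty\}$ is positive. It is
also the supremum of the $t$ for which
$\int_{|u|>1}e^{t|u|}\tilde\nu(du)$ is finite \cite[Theorem 25.3]{sa}.
A rate $0<\lambda<M$ is fixed throughout. The letter $C$ denotes constants
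which depend only on $\mu$ and $\lambda$ and may change from line to line.

Let ${\cal L}(a,b)$ be the class of functions $f:\bbr^d\to\bbr$ such that
$$|f(x)-f(y)|\le a\|x-y\|,\qquad |f(x+ue_k)-f(x)|\le b|u|,$$
for all $x,y,u,k$. Here $\|\cdot\|$ is the Euclidean norm and $(e_k)$ is the
canonical basis. Without loss of generality $0<b\le a\le b\sqrt d$, so that
$$N=db^2/a^2$$
lies between $1$ and $d$. When $a=b$, the class consists of all the
$a$-Lipschitz functions, and $N=d$. The {\it least shift} $s_d(a,b)$ is the
infimum of the $s\ge0$ such that
\begin{equation}\label{def}
\bbp(f(X)\ge\bbe f(X)+s+x)\le e^{-\lambda x/b},\qquad
\mbox{for all } x>0,\ f\in{\cal L}(a,b).
\end{equation}
It does not depend on $\gamma$.

Houdr\'e and Reynaud-Bouret \cite{hr} obtained dimension free tails beyond a
shift of order $a\sqrt d$ (see also \cite{bhp,hmr}). Their Theorem~2 gives
$s_d(a,a)=O(a\sqrt d)$, their Theorem~3 brings in the constant $b$, and they
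ask whether the shift can be dropped. In general it cannot. By a theorem of
Gozlan, Roberto and Samson \cite{grs}, a bounded shift forces a Poincar\'e
inequality, which fails for the Poisson law. This leaves open the size of the
shift that is really needed.

Our tool is the infimum convolution
$$Q_rf(x)=\inf_y\left\{f(y)+\frac{\|x-y\|^2}{2r}\right\},\qquad r>0 .$$
If $f$ is $a$-Lipschitz, then so is $Q_rf$, and $f-a^2r/2\le Q_rf\le f$. Set
\begin{equation}\label{ell}
\ell(r)=\sup_g\left\{\frac1\lambda\log\bbe e^{\lambda Q_rg(\xi)}
-\bbe g(\xi)\right\},\qquad
S(N)=\inf_{r>0}\left\{\frac r2+N\ell(r)\right\},
\end{equation}
where $g$ runs over the $1$-Lipschitz functions on $\bbr$. The function $\ell$
is bounded, nonnegative and nonincreasing. The first lemma is Maurey's
tensorization \cite{ma}, in the form used by Bobkov and G\"otze \cite{bg}.

\begin{lem}\label{tensor}
If $f:\bbr^d\to\bbr$ is $1$-Lipschitz in each variable, then
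$$\bbe e^{\lambda Q_rf(X)}\le e^{\lambda(\bbe f(X)+d\ell(r))}.$$
\end{lem}

\begin{proof}
Write $x=(x',x_d)$ and $g(v)=\bbe f(X',v)$. For every $v$,
$Q_rf(x)\le Q_r[f(\cdot,v)](x')+(x_d-v)^2/(2r)$. By induction on $d$, and after
minimizing in $v$,
$\bbe e^{\lambda Q_rf(X',x_d)}\le e^{\lambda(Q_rg(x_d)+(d-1)\ell(r))}$.
Now integrate in $x_d$.
\end{proof}

Given $r$, call a $1$-Lipschitz function $g$ on $\bbr$ {\it admissible} if
$$\bbe g(\xi)=0\quad\mbox{and}\quad
l:=\frac1\lambda\log\bbe e^{\lambda F(\xi)}\ge0,\qquad\mbox{where } F=Q_rg .$$
Since $g=0$ is admissible, $\ell(r)$ is the supremum of $l$ over the admissible
functions. For these, $F(0)\le g(0)$, $|g(0)|\le\bbe|\xi|$ and
$e^{\lambda F(0)}\bbe e^{\lambda|\xi|}\ge1$. Hence
\begin{equation}\label{growth}
|g(x)|\le|x|+C,\qquad |F(x)|\le|x|+C .
\end{equation}

Our first result reduces the least shift to one dimension. It also shows that
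$a$, $b$ and $d$ act essentially through $N$ alone.

\begin{thm}\label{thm1}
For all $d\ge1$ and $0<b\le a\le b\sqrt d$,
\begin{equation}\label{main}
S(N)-C\big(S(N)\log 2N\big)^{2/3}\le\frac b{a^2}\,s_d(a,b)\le S(N).
\end{equation}
In particular, $s_d(a,b)\sim a^2S(N)/b$ whenever $S(N)/\log^22N\to+\infty$.
\end{thm}

\begin{proof}
Dividing $f$ by $b$, we take $b=1$, so that $a\ge1$ and $d=a^2N$. Since
$f\le Q_rf+a^2r/2$, Lemma~\ref{tensor} and Markov's inequality give \eqref{def}
with $s=a^2r/2+d\ell(r)$. This is the upper bound.

For the lower bound, write $S=S(N)$ and $K=C_0\log2N\ge1$. As $\lambda<M$, we
can choose $C_0$ so that the right hand sides in \eqref{growth} are at most $K$
for $|x|\le K/2$, and so that
\begin{equation}\label{tail}
\int_{|x|>K/2}(1+x^2)e^{\lambda|x|}\mu(dx)\le\frac1N .
\end{equation}
We may assume that $S\ge C_1K^2$, with $C_1$ large compared with the constants
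met below. Otherwise the left hand side of \eqref{main} is nonpositive for a
suitable $C$.

We begin with one coordinate. For an admissible $g$, let
$\zeta=\lambda(F-l)$, let $\pi$ be the probability measure $e^\zeta\mu$, and let
$t=\int Fd\pi$. With $h(z)=ze^z-e^z+1\ge0$, we have
$\int h(\zeta)d\mu=\lambda(t-l)$. Together with \eqref{growth}, this gives
$0\le l\le t\le C$ and $e^{\zeta(x)}\le Ce^{\lambda|x|}$. For all real $z$,
$$z^2(1+e^z)\le C(1+z^2)h(z),\qquad e^z-1-z\le C(1+|z|)h(z).$$
Use these inequalities for $|x|\le K/2$, where $|\zeta|\le CK$, and use
\eqref{tail} elsewhere. We get
\begin{align*}
\int\zeta^2d(\mu+\pi)&\le CK^2(t+1/N),\\
\int(g-F)d\mu&\le\frac1\lambda\int(e^\zeta-1-\zeta)d\mu\le CK(t+1/N).
\end{align*}
Now $l^2\le Ct$, and $(g-F)^2\le2K(g-F)$ for $|x|\le K/2$. Let a bar denote
truncation to $[-K,K]$. Using \eqref{tail} again, we obtain
\begin{equation}\label{var}
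\int g^2d\mu+\int F^2d\pi\le CK^2\Big(t+\frac1N\Big),\qquad
\int|g-\bar g|d\mu+\int|F-\bar F|d\pi\le\frac CN .
\end{equation}

Next we select $r$. For each $r>0$, choose an admissible function whose value
$l(r)$ is at least $\ell(r)-1/N$, and let $t(r)$ be its value of $t$. Then
$$Nt(r)\ge Nl(r)\ge S-1-r/2 .$$
So $Nt(r)\ge r/2$ at $r=S-1$, whereas $Nt(r)<r/2$ for large $r$. Hence we can
fix $r\ge S$ such that
$$Nt(r-1)\ge(r-1)/2,\qquad Nt(r)<r/2 .$$
Put $D=a^2r$. Attach to each coordinate $k$ the objects
$(g_k,F_k,l_k,\pi_k,t_k)$ chosen either for $r-1$ or for $r$. Switching one
coordinate changes $\sum t_k$ by at most $C$, so we can arrange that
\begin{equation}\label{balance}
\Big|\sum_kt_k-\frac D2\Big|\le Ca^2,\qquad
Y:=\frac r2+\frac1{a^2}\sum_kl_k\ge\max\Big(S-1,\frac r2\Big).
\end{equation}

Let $\delta=(K^2/r)^{1/3}$. By the choice of $C_1$, $\delta$ is small and
$\delta r$ is large. Consider
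\begin{align*}
A&=\Big\{y:\sum_k\bar g_k(y_k)\le\delta D\Big\},\\
B&=\Big\{x:\sum_k\bar F_k(x_k)\ge\frac D2-\delta D,\ \
\sum_kF_k(x_k)\le\frac D2+\delta D\Big\}.
\end{align*}
Take the first sum under $\mu^{\otimes d}$, and the other two under
$\Pi=\bigotimes_k\pi_k$. By \eqref{var} and \eqref{balance}, their means are
within $Ca^2\le\delta D/2$ of $0$, $D/2$ and $D/2$, and their variances are at
most $CK^2D$. Since $K^2/(\delta^2D)\le\delta$, Chebyshev's inequality gives
$\bbp(X\notin A)\le C\delta$ and $\Pi(B)\ge1/2$. The density of $\Pi$ is
$\exp(\lambda\sum_k(F_k(x_k)-l_k))$, and therefore
\begin{equation}\label{probB}
\bbp(X\in B)\ge\frac12\exp\Big(-\lambda\Big(\frac D2+\delta D-\sum_kl_k\Big)\Big).
\end{equation}

Let $x\in B$, $y\in A$ and $z=x-y$. As $r\ge4K$,
$$\bar F_k(x_k)-\bar g_k(y_k)\le\min\Big(\frac{z_k^2}{2(r-1)},2K\Big)
\le\frac{\min(z_k^2,r^2)}{2(r-1)} .$$
Put $\theta_k={\rm sign}(z_k)\min(|z_k|/r,1)$. Summing in $k$ gives
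$\|\theta\|^2\ge(1-5\delta)a^2$. Moreover,
$\langle\theta,z\rangle\ge r\|\theta\|^2$. Introduce the norm
$$\|z\|_*=\sup\{\langle v,z\rangle:\|v\|\le a,\ \max_k|v_k|\le1\}.$$
The choice $v=\min(1,a/\|\theta\|)\theta$ shows that
$\|x-y\|_*\ge(1-5\delta)D$.

The function $f(x)=\min(D,\inf_{y\in A}\|x-y\|_*)$ belongs to ${\cal L}(a,1)$.
It vanishes on $A$, so $\bbe f(X)\le C\delta D$, and thus
$f-\bbe f(X)\ge(1-C\delta)D$ on $B$. Comparing \eqref{def} with \eqref{probB},
$$\frac{s_d(a,1)}{a^2}\ge Y-C\delta r\ge Y-C(KY)^{2/3}.$$
The last expression increases with $Y$ for $Y\ge S-1$, and \eqref{main} follows.
\end{proof}

\begin{rem}\label{rem1}
(i) Theorem~\ref{thm1} also gives the least shift for Talagrand's inequality
with two rates \cite{t,bl}, which is the model in \cite{hr}. Replace the right
hand side of \eqref{def} by $c_1\exp(-\min(c_2x^2/a^2,\lambda x/b))$, with
$c_1\ge1$ and $c_2>0$. The minimum is at least
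$\lambda x/b-\lambda^2a^2/(4c_2b^2)$. So $bs_d(a,b)/a^2$ changes by at most
$\lambda/(4c_2)+\lambda^{-1}\log c_1$, and the asymptotic results below are
unaffected.

(ii) The content of Theorem~\ref{thm1} is its lower bound, which rests on
Cram\'er's change of measure. Level sets of additive functions were used by
Alon, Boppana and Spencer \cite{abs} for $\ell_1$ products of finite spaces,
and together with infimum convolutions in \cite{grs}. For Euclidean deviations
of order $\sqrt d$, one dimensional transport bounds are known to give the
exact exponent, see \cite{y} and its references. For $a=b$, the shift is
decided at deviations $o(\sqrt d)$, which those limit theorems do not reach.

(iii) We pass from $\ell$ to $S$ as follows. Let $\kappa>0$ and
$r_N\to+\infty$. Then
\begin{equation}\label{pass}
\frac{N\ell(ur_N)}{r_N}\to\frac{u^{-\kappa}}{2\kappa}\ \mbox{ for all }u>0
\quad\Longrightarrow\quad\frac{S(N)}{r_N}\to\frac{\kappa+1}{2\kappa}.
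\end{equation}
Indeed, $u/2+u^{-\kappa}/(2\kappa)$ is least at $u=1$, and since $\ell$ is
monotone, finitely many values of $u$ determine the infimum to any given
accuracy. Likewise, an asymptotic upper or lower bound on the left of
\eqref{pass} gives the same bound on the right.
\end{rem}

It remains to understand $\ell(r)$ for large $r$. For a closed set
$E\subset\bbr$, call {\it gaps} the bounded components of $\bbr\setminus E$. Let
$\psi_E(x)=\int_0^x\chi_E(u)du$, where $\chi_E(u)$ is the length of the gap
containing $u$, and is $0$ if there is none. For $x<y$ in $E$, the increment of
$\psi_E$ is the sum of the squared lengths of the gaps between $x$ and $y$.
Equivalently,
\begin{equation}\label{chain}
\psi_E(y)-\psi_E(x)=\inf\Big\{\sum_j(x_j-x_{j-1})^2:
x=x_0<\dots<x_n=y,\ x_j\in E\Big\}.
\end{equation}
To see this, note that every gap lies within one step of a chain. Conversely,
for any $\eta>0$, there is a chain each of whose steps is either a gap or
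shorter than $\eta$.

\begin{lem}\label{local}
{\rm (i)} For every $r\ge1$, there are continuous functions $W_r$ and
$\varepsilon_r\ge0$ such that
$$|W_r(x)|\le C(1+x^2),\qquad
\bbe e^{-\lambda|\xi|}\varepsilon_r(\xi)\le C/r,$$
\begin{equation}\label{step}
|W_r(x)-W_r(y)|\le(x-y)^2+\varepsilon_r(x)+\varepsilon_r(y),
\end{equation}
$$\ell(r)\le\frac\lambda{8r^2}\Var W_r(\xi)+\frac C{r^3}.$$

{\rm (ii)} Let $E$ be closed and contain $\{|x|\ge L\}$, where $L\ge1$. Then,
for $r\ge2L$,
$$\ell(r)\ge\frac\lambda{8r^2}\Var\psi_E(\xi)
-C_L\Big(\frac{\bbp(\xi\notin E)}r+\frac1{r^3}\Big),$$
where $C_L$ depends only on $L$ and $\lambda$.
\end{lem}

\begin{proof}
(i) Take $g$ admissible with $l\ge\ell(r)-r^{-3}$. Averaging
$F(x)\le g(y)+(x-y)^2/(2r)$ in $y$ gives $F(x)\le C(1+x^2)/r$. Testing the
infimum which defines $F(x)$ at $y$ and at $x+y$ gives
$$F(x)\le g(y)+y^2/r+\min(x^2/r,|x|).$$
Since $\bbe e^{\lambda F(\xi)}\ge1$ and
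$\bbe e^{\lambda\min(\xi^2/r,|\xi|)}\le1+C/r$, it follows that
$g(y)\ge-C(1+y^2)/r$. Let $w(x)$ be the point of $[F(x),g(x)]$ closest to $0$.
Then $|w(x)|\le C(1+x^2)/r$ and $w(x)\le|x|+C$. With all functions evaluated
at $\xi$,
$$0\le\lambda l\le e^{\lambda l}-1=\bbe(e^{\lambda w}-1-\lambda w)
-\bbe(e^{\lambda w}-e^{\lambda F})-\lambda\bbe(g-w).$$
By Taylor's formula, the first term on the right is at most
$\frac12\lambda^2\bbe w^2+Cr^{-3}\le Cr^{-2}$. The two terms which are
subtracted are nonnegative, so they too are at most $Cr^{-2}$. In particular
$|\bbe w|\le Cr^{-2}$, and $l\le\frac\lambda2\Var w+Cr^{-3}$. By \eqref{growth},
$e^{-\lambda|x|}(w-F)\le C(e^{\lambda w}-e^{\lambda F})$, and so
$\bbe e^{-\lambda|\xi|}(g-F)\le Cr^{-2}$. Finally,
$$w(x)-w(y)\le g(x)-F(y)\le\frac{(x-y)^2}{2r}+(g-F)(x)+(g-F)(y).$$
Take $W_r=2rw$ and $\varepsilon_r=2r(g-F)$.

(ii) Let $G=\psi_E$ on $E$, and $G(y)=\psi_E(v)-(v-y)^2$ on each gap $(u,v)$.
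Then $G$ is nondecreasing and $4L$-Lipschitz, so $g=G/(2r)$ is $1$-Lipschitz.
Let $x\in E$ and $y<x$, and let $v$ be the first point of $E$ in $[y,x]$. By
\eqref{chain},
$$G(y)+(x-y)^2\ge\psi_E(v)+(x-v)^2\ge\psi_E(x).$$
Hence the three functions $Q_rg$, $g$ and $\psi_E/(2r)$ agree on $E$. They are
bounded everywhere by $L^2/r$. Expanding \eqref{ell} to second order for this
$g$ gives the result.
\end{proof}

From now on,
$$\sigma^2=\Var\psi(\xi),\qquad\mbox{where }\psi=\psi_E
\mbox{ and $E$ is the support of $\mu$}.$$
By \eqref{chain}, $\sigma$ is finite. It vanishes exactly when the support is
an interval.

\begin{thm}\label{thm2}
For all $d\ge1$ and $0<b\le a\le b\sqrt d$, we have
$s_d(a,b)\le C(a^4d/b)^{1/3}$. Moreover, as $N\to+\infty$,
\begin{equation}\label{cube}
s_d(a,b)=\left(\frac34\Big(\frac{\lambda\sigma^2}2\Big)^{1/3}+o(1)\right)
\Big(\frac{a^4d}b\Big)^{1/3}.
\end{equation}
\end{thm}

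\begin{proof}
Lemma~\ref{local}(i) gives $\ell(r)\le C/r^2$ for $r\ge1$, and the first claim
follows by taking $r=N^{1/3}$. By Theorem~\ref{thm1} and
Remark~\ref{rem1}(iii), the second will follow from
$$r^2\ell(r)\to\lambda\sigma^2/8,\qquad r\to+\infty .$$

Any sequence of values of $r$ tending to infinity has a subsequence along which
$\varepsilon_r\to0$ on a subset $E_0$ of the support having full measure. This
subset is dense in the support. So, for $x,y\in E_0$, the chains in
\eqref{chain} can be taken in $E_0$. Summing \eqref{step} along them,
$$\limsup|W_r(x)-W_r(y)|\le|\psi(x)-\psi(y)| .$$
Write $\Var W_r(\xi)=\frac12\bbe(W_r(\xi)-W_r(\xi'))^2$, with $\xi'$ an
independent copy of $\xi$. The integrand is dominated, so
$\limsup\Var W_r(\xi)\le\sigma^2$. This proves the upper bound.

For the lower bound, apply Lemma~\ref{local}(ii) to the union $E_L$ of the
support and of $\{|x|\ge L\}$. Between two given points of the support,
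$\psi_{E_L}$ and $\psi$ have the same increment once $L$ is large. By Fatou's
lemma, $\liminf_{L\to\infty}\Var\psi_{E_L}(\xi)\ge\sigma^2$.
\end{proof}

\begin{cor}\label{cor1}
As $N\to+\infty$, the least shift has exact order $(a^4d/b)^{1/3}$ if and only
if, for some $h>0$, the measure $\tilde\nu$ is carried by $h\bbz$, by
$[h,+\infty)$ or by $(-\infty,-h]$. In all other cases it is
$o((a^4d/b)^{1/3})$.
\end{cor}

\begin{proof}
In these three cases $\xi$ is a translate of a compound Poisson variable, and
its support has an isolated point. Hence $\sigma>0$.

In general, the support of $\mu$ is stable under the addition of any $u\ne0$ in
the support of $\tilde\nu$, as one sees by splitting off the jumps close to
$u$. It is thus stable under the closed semigroup which these $u$ generate.
Suppose that none of the three cases holds. If the support of $\tilde\nu$
accumulates at $0$, the semigroup contains $[0,+\infty)$ or $(-\infty,0]$. If
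not, it has elements of both signs. It is then a group, because for $u>0>v$
there are integers $j,k\ge1$ with $ju+kv$ arbitrarily close to $0$. Not being a
lattice, this group is $\bbr$. Either way the support of $\mu$ is an interval.
\end{proof}

\begin{rem}\label{rem2}
(i) For Poisson components with mean $\theta$, we have $\sigma^2=\theta$ and
$$s_d(1,1)\sim\frac34\Big(\frac{\lambda\theta d}2\Big)^{1/3}.$$
If $\tilde\nu$ has mass $\theta$ and support $[1,2]$, there is a single gap, and
$\sigma^2=e^{-\theta}(1-e^{-\theta})$ whatever the law of the jumps.

(ii) Since $(a^4d/b)^{1/3}=a\sqrt d\,N^{-1/6}$, the order $a\sqrt d$ of
\cite{hr} is improved as soon as $N\to+\infty$. The proofs of
Theorems~\ref{thm1} and \ref{thm2} do not use infinite divisibility. The bound
$C(a^4d/b)^{1/3}$ also holds for independent components with different laws,
provided $\bbe(1+X_k^6)e^{\lambda|X_k|}$ is bounded in $k$. Indeed,
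Lemma~\ref{tensor} then holds with $\sum_k\ell_k(r)$, and the constants in
Lemma~\ref{local}(i) depend only on this bound and on $\lambda$.

(iii) For bounded variables, Lipschitz functions have fluctuations $O(d^{1/4})$,
and this order is attained on discrete spaces. This is due to Gromov and to
Ozawa and Shioya \cite{os}. For such variables, and for $a=b$, the exponent
$1/3$ is easy to obtain: $\|z\|^2\le\|z\|_\infty\|z\|_1$, so the bounded
differences inequality gives a tail $e^{-x^4/(Cd)}$ above the median. That
argument gives neither the dependence on $b$, nor the constant in \eqref{cube},
nor the dichotomy of Corollary~\ref{cor1}.
\end{rem}

We turn to laws without gaps, and first to finitely many jump sizes. Let
$\tilde\nu=\sum_{i=1}^m\theta_i\delta_{u_i}$, with $\theta_i>0$. The case left
open by Corollary~\ref{cor1} is the one where the $u_i$ take both signs and lie
in no lattice $h\bbz$. Let $\Gamma_t$ be the set of sums of at most $t$ of the
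$u_i$, with repetitions allowed and $0$ included. For a bounded interval $I$,
let $\Sigma_t(I)$ be the sum of the squared lengths of the pieces into which
$\Gamma_t$ cuts $I$. Put $\Sigma(t)=\Sigma_t([0,1])$.

\begin{thm}\label{thm3}
Let $\tilde\nu$ have a finite support which meets both half lines and lies in no
lattice $h\bbz$. Let $0<\eta<1$, and set
$$n=\frac{\log N}{3\log\log N},\qquad
s^*=\frac34\Big(\frac{\lambda\Var\xi}2\cdot\frac{a^4d}b\Big)^{1/3}.$$
Then, for all $N$ large enough,
$$(1-\eta)\,\Sigma((1+\eta)n)^{2/3}\le\frac{s_d(a,b)}{s^*}
\le(1+\eta)\,\Sigma((1-\eta)n)^{2/3}.$$
\end{thm}

\begin{proof}
After a translation, $\xi$ is the sum of its jumps. Let $P$ be their number,
which is a Poisson variable. The set $\Gamma=\bigcup_t\Gamma_t$ of the atoms of
$\mu$ is dense, by the proof of Corollary~\ref{cor1}. The quantity
$\Sigma_t(I)$ decreases with $t$ and increases with $I$. It is superadditive in
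$I$, and additive when $I$ is split at points of $\Gamma_t$. Also,
\begin{equation}\label{transl}
\Sigma_{t+t_0}(I+v)\le\Sigma_t(I),\qquad v\in\Gamma_{t_0}.
\end{equation}
We claim that, for fixed intervals $I,I'$ of positive length,
\begin{equation}\label{homog}
\frac{\Sigma_{t_2}(I')}{|I'|}\le(1+o(1))\frac{\Sigma_{t_1}(I)}{|I|},
\qquad\mbox{as }t_2-t_1\to+\infty .
\end{equation}
Divide $I$ into $q$ equal parts. One of them, $J$, satisfies
$\Sigma_{t_1}(J)\le\Sigma_{t_1}(I)/q$. Split $I'$, at points of $\Gamma$, into at
most $q|I'|/|I|+1$ intervals strictly shorter than $J$. Each of them lies in
some $J+v$ with $v\in\Gamma$. The splitting points and these $v$, for all $q$
possible choices of $J$, belong to one set $\Gamma_{t_0}$. If
$t_2\ge t_1+t_0$, then \eqref{transl} gives
$\Sigma_{t_2}(I')\le(|I'|/|I|+1/q)\Sigma_{t_1}(I)$. This proves \eqref{homog}.

Let $t=(1\mp\eta)n$ and $t'=(1\mp\eta/2)n$, with the minus signs for the upper
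bound and the plus signs for the lower bound. Put
$$r_N=\big(\lambda N\Sigma(t)^2\Var\xi/2\big)^{1/3},\qquad r=ur_N,$$
with $u>0$ fixed. As $\Gamma_t$ has $O(n^m)$ points,
$C^{-1}n^{-m}\le\Sigma(t)\le1$, so $r=N^{1/3+o(1)}$. By Theorem~\ref{thm1} and
Remark~\ref{rem1}(iii), it suffices to bound $\ell(r)$ from above, respectively
from below, by
$$(1+o(1))\frac{\lambda\Sigma(t)^2\Var\xi}{8r^2}.$$
We shall use that $n\log n\sim\frac13\log N$.

For the upper bound, every point of $\Gamma_{t'}$ has modulus $O(n)$ and mass at
least $e^{-(1+o(1))t'\log t'}$. Lemma~\ref{local}(i) therefore gives
$$\sum_{x\in\Gamma_{t'}}\varepsilon_r(x)\le N^{-\eta/6+o(1)}=o(\Sigma(t)).$$
Summing \eqref{step} over consecutive points of $\Gamma_{t'}$, we get, uniformly
in $x<y$ in $\Gamma_{t'}$,
\begin{equation}\label{incr}
|W_r(x)-W_r(y)|\le\Sigma_{t'}([x,y])+o(\Sigma(t)).
\end{equation}
For fixed atoms $x<y$, this is at most $(y-x+o(1))\Sigma(t)$, by \eqref{homog}.
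We also need a domination. Let $U=\max|u_i|$. By \eqref{transl} and
\eqref{homog}, $\Sigma_{t'}([v-U,v+U])\le C\Sigma(t)$ for all
$v\in\Gamma_{\sqrt n}$, when $N$ is large. Applying \eqref{incr} to one jump at
a time,
$$|W_r(\xi)-W_r(0)|\le CP\,\Sigma(t)\qquad\mbox{on }\{P\le\sqrt n\}.$$
The complementary event has probability $O(e^{-\sqrt n})$. Since
$|W_r(x)|\le C(1+x^2)$, it contributes $o(\Sigma(t)^2)$ to
$\bbe(W_r(\xi)-W_r(\xi'))^2$, and so does the same event for $\xi'$. By
dominated convergence, $\Var W_r(\xi)\le(1+o(1))\Sigma(t)^2\Var\xi$, as needed.

For the lower bound, apply Lemma~\ref{local}(ii) to
$E=\Gamma_{t'}\cup\{|x|\ge L\}$, with $L$ fixed. The error terms are negligible,
because
$$r\,\bbp(\xi\notin E)\le r\,\bbp(P>t')\le N^{-\eta/6+o(1)}=o(\Sigma(t)^2).$$
For fixed atoms $x<y$ in $(-L,L)$ and $N$ large, \eqref{homog} gives
$$\psi_E(y)-\psi_E(x)=\Sigma_{t'}([x,y])\ge(y-x-o(1))\Sigma(t).$$
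By Fatou's lemma,
$$\liminf\frac{\Var\psi_E(\xi)}{\Sigma(t)^2}\ge
\frac12\bbe\big[(\xi-\xi')^2{\bf 1}_{|\xi|<L,\,|\xi'|<L}\big],$$
and the right hand side tends to $\Var\xi$ as $L\to+\infty$.
\end{proof}

Recall that $\alpha$ is {\it badly approximable} if
$\inf q^2|\alpha-p/q|>0$, the infimum being over all fractions $p/q$. This
means that $\alpha$ is irrational with bounded partial quotients.

\begin{cor}\label{cor2}
{\rm (i)} Let $\tilde\nu$ have support $\{1,-\alpha\}$, with $\alpha>0$
irrational. Then $s_d(1,1)$ has exact order
$$d^{1/3}\Big(\frac{\log\log d}{\log d}\Big)^{2/3}$$
if and only if $\alpha$ is badly approximable.

{\rm (ii)} Let $m\ge2$. For Lebesgue almost every $(u_1,\dots,u_m)$ with
$u_1>0>u_2$, and every $\tilde\nu$ with support $\{u_1,\dots,u_m\}$,
$$s_d(1,1)=d^{1/3}(\log d)^{-2(m-1)/3+o(1)}.$$
\end{cor}

\begin{proof}
The set $\Gamma_t\cap[0,1]$ has $O(t^{m-1})$ points, so that always
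$\Sigma(t)\ge C^{-1}t^{1-m}$. Also, $\Sigma(t)$ is at most the length of the
longest piece.

(i) By Theorem~\ref{thm3}, we must show that $t\Sigma(t)$ is bounded exactly
when $\alpha$ is badly approximable. Suppose that it is. For large $t$, it has a
convergent $p/q$ with $t/C\le q\le t/(2+2\alpha)$. The fractional parts of
$-k\alpha$, $0\le k<q$, belong to $\Gamma_t$, and modulo $1$ they come within
$1/q$ of every multiple of $1/q$. Hence $\Sigma(t)\le3/q$. Conversely, if
$|\alpha-p/q|\le1/(4qt)$, then $\Gamma_t$ lies within $1/(4q)$ of $\bbz/q$, and
so $\Sigma(t)\ge1/(4q)$. When $\alpha$ is not badly approximable, this happens
with $t/q$ arbitrarily large.

(ii) We use the following consequence of the Borel--Cantelli lemma and of the
transference theorem \cite[Chapter V]{ca}. For almost every
$\alpha\in\bbr^{m-1}$, the points $\langle k,\alpha\rangle$, with $k$ ranging
over an integer cube of side $t$, leave no arc of $\bbr/\bbz$ longer than
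$t^{1-m+o(1)}$. Take $\alpha=(u_i/u_1)_{i\ge2}$, and the cube
$Ct\le k_2\le(C+1)t$, $0\le k_i\le t$ for $i\ge3$. If $C$ is large, all the sums
$\sum_{i\ge2}k_iu_i$ are negative. Their translates by multiples of $u_1$ which
fall in $[0,1]$ then belong to $\Gamma_{C't}$, for a constant $C'$. Thus
$\Sigma(t)=t^{1-m+o(1)}$, and Theorem~\ref{thm3} applies.
\end{proof}

So far the exponent of $d$ has remained $1/3$. Small jumps can lower it. The next
result covers compound Poisson variables whose jumps have a gamma law with
shape parameter larger than $2$.

\begin{thm}\label{thm4}
Let $\tilde\nu$ be carried by $(0,+\infty)$ and have there a continuous positive
density $\rho$. Assume that $\rho(u)\sim cu^{\beta-1}$ as $u\to0$, with $c>0$ and
$\beta>2$, and that $u^{-1}\log\rho(u)\to-M\in(-\infty,0)$ as $u\to+\infty$. Set
$$p=e^{-\tilde\nu(\bbr)},\quad H=\frac12+\frac1\beta,\quad
J=\Big(\frac\beta{pc}\Big)^{2/\beta}\int_{-1}^{\infty}
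\big((v+1)^{1/\beta}-v_+^{1/\beta}\big)^2dv .$$
Then, as $N\to+\infty$,
$$s_d(a,b)\sim\frac{a^2}b\Big(1-\frac H2\Big)
\Big(J\big(\lambda Hp(1-p)\big)^H\Big)^{\frac1{2-H}}
N^{\frac{\beta-2}{3\beta-2}} .$$
\end{thm}

\begin{proof}
After a translation, $\mu=p\delta_0+(1-p)\mu_+$, where $\mu_+$ has the
continuous density $\phi=\frac p{1-p}\sum_{j\ge1}\rho^{*j}/j!$. We have
$\phi\ge p\rho$. Since
$\rho^{*j}(x)\le\tilde\nu((0,x])^{j-1}\sup_{(0,x]}\rho$, we also have
$\phi(x)\sim pcx^{\beta-1}/(1-p)$ as $x\to0$.

Let $\ell_+$ be defined as $\ell$, with $\mu_+$ in place of $\mu$. We first show
that
\begin{equation}\label{fast}
\ell_+(r)=O(r^{-j})\qquad\mbox{for every }j .
\end{equation}
Let $w$ be $1$-Lipschitz, and $z=\lambda(w(x)-w(1))$. Then
$$e^z-1-z\le2(e^{|z|/2}-1)^2\le
\frac{\lambda^2}2\Big(\int_1^x|w'(y)|e^{\lambda|x-y|/2}dy\Big)^2 .$$
The first inequality compares power series. The second follows by
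differentiating $\exp(\frac\lambda2|\int_y^x|w'||)$ in $y$. The Cauchy--Schwarz
inequality and Fubini's theorem now give
$$\frac1\lambda\log\int e^{\lambda w}d\mu_+\le\int w\,d\mu_+
+\int_0^\infty w'(y)^2\omega(y)dy .$$
Here $\omega(y)=\frac\lambda2\int|x-1|e^{\lambda|x-y|}\mu_+(dx)$, the integral
being over $x>y$ if $y>1$, and over $x<y$ if $y<1$. On $(0,1)$,
$\omega\le C\phi$. On $(1,+\infty)$, for every small $\eta>0$,
\begin{equation}\label{far}
\omega(y)+\mu_+((y,+\infty))\le C_\eta e^{-(M-\eta)y},\qquad
\phi(y)\ge C_\eta^{-1}e^{-(M+\eta)y}.
\end{equation}
Hence $\Delta(R)=\int(\omega-R\phi)_+dy$ decays faster than any power of $R$,
and $\int w'^2\omega\,dy\le R\int w'^2d\mu_++\Delta(R)$.

Apply this to $w=Q_tg\ge Q_rg$, where $g$ is $1$-Lipschitz and $0<t<r$. As in
\cite{bgl}, we use the equation
$\partial_tQ_tg=-\frac12(\partial_xQ_tg)^2$, which holds almost everywhere.
With $V(t)=\int(g-Q_tg)d\mu_+$, we get for almost every $t<r$,
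$$\Theta:=\frac1\lambda\log\int e^{\lambda Q_rg}d\mu_+-\int g\,d\mu_+-\Delta(R)
\le2RV'(t)-V(t).$$
Integration gives $\Theta(e^{r/(2R)}-1)\le V(r)\le r/2$. The choice $R=\sqrt r$
proves \eqref{fast}.

It is therefore the mass of the atom that matters. Define $T(y)$ by
$\mu_+((T(y),+\infty))=e^{-y}$ for $y>0$, and $T(y)=0$ for $y\le0$. Let $Z$ be a
standard exponential variable. For $0\le q\le1$, the variable
$\xi_q=T(Z+\log(1-q))$ has law $q\delta_0+(1-q)\mu_+$. The entropy of this law
relative to $\mu$ is
$$I(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\sim\frac{(q-p)^2}{2p(1-p)},
\qquad q\to p .$$
Let $r>1$ and $w=Q_{r-\sqrt r}\,g$. Then $Q_rg=Q_{\sqrt r}\,w\le w$, and so
\begin{align*}
\frac1\lambda\log\bbe e^{\lambda Q_rg(\xi)}
&\le\ell_+(\sqrt r)+\frac1\lambda\log\Big(pe^{\lambda w(0)}
+(1-p)e^{\lambda\int wd\mu_+}\Big)\\
&=\ell_+(\sqrt r)+\max_q\{\bbe w(\xi_q)-I(q)/\lambda\}.
\end{align*}
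Subtracting $\bbe g(\xi_p)$,
\begin{equation}\label{up}
\ell(r)\le\ell_+(\sqrt r)+\sup_q\Big\{\frac{\bbe(\xi_q-\xi_p)^2}{2(r-\sqrt r)}
-\frac{I(q)}\lambda\Big\}.
\end{equation}
In the other direction, Jensen's inequality gives
$\lambda^{-1}\log\bbe e^{\lambda Q_rg(\xi)}\ge\bbe Q_rg(\xi_q)-I(q)/\lambda$.
The cost $c_r=Q_r|\cdot|$ is convex, $1$-Lipschitz, at most $z^2/(2r)$, and
equal to $z^2/(2r)$ for $|z|\le r$. For a convex cost on the line the monotone
coupling is optimal, and for a $1$-Lipschitz cost the potentials in
Kantorovich's duality can be taken $1$-Lipschitz \cite[Chapters 1 and 2]{v}. So
$\sup_g\{\bbe Q_rg(\xi_q)-\bbe g(\xi_p)\}\ge\bbe c_r(\xi_q-\xi_p)$, whence
\begin{equation}\label{low}
\ell(r)\ge\sup_q\Big\{\frac{\bbe[(\xi_q-\xi_p)^2{\bf 1}_{|\xi_q-\xi_p|\le r}]}{2r}
-\frac{I(q)}\lambda\Big\}.
\end{equation}

With $h=\log((1-q)/(1-p))$,
$$\bbe(\xi_q-\xi_p)^2=(1-p)\int_{\log(1-p)}^\infty(T(y+h)-T(y))^2e^{-y}dy .$$
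We have $T'(y)=e^{-y}/\phi(T(y))$. By \eqref{far}, $T'(y)\le Ce^{y/4}$ for
$y\ge1/2$, so the range $y>1$ contributes $O(h^2)$ as $h\to0$. On the remaining
range $|T(y+h)-T(y)|$ is bounded. Near $0$,
$$T(y)\sim\Big(\frac{\beta(1-p)y}{pc}\Big)^{1/\beta},\qquad
T'(y)\le Cy^{1/\beta-1}.$$
Substitute $y=|h|v$. Since $\beta>2$, dominated convergence applies and gives
$$\bbe(\xi_q-\xi_p)^2\sim J|q-p|^{2H},\qquad q\to p .$$
The same holds, uniformly in large $r$, with the indicator of \eqref{low}.
As $\bbe(\xi_q-\xi_p)^2$ is bounded, only values $q\to p$ matter in \eqref{up}
and \eqref{low}. With \eqref{fast}, we conclude that
\begin{align*}
\ell(r)&\sim\max_{\tau>0}\Big\{\frac{J\tau^{2H}}{2r}
-\frac{\tau^2}{2\lambda p(1-p)}\Big\}\\
&=\frac{1-H}{2\lambda Hp(1-p)}\Big(\frac{\lambda Hp(1-p)J}r\Big)^{1/(1-H)} .
\end{align*}
Now \eqref{pass} applies with $\kappa=1/(1-H)$ and
$r_N^{2-H}=J(\lambda Hp(1-p))^HN^{1-H}$. Since
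$(1-H)/(2-H)=(\beta-2)/(3\beta-2)$, Theorem~\ref{thm1} completes the proof.
\end{proof}

\begin{rem}\label{rem3}
(i) As $\beta$ runs over $(2,+\infty)$, the exponent in Theorem~\ref{thm4} runs
over $(0,1/3)$. Shioya \cite{sh} recently studied densities on $[0,1]$ which
vanish like $|x-x_0|^{\beta-1}$ at an interior point. For $\beta>2$, he showed
that the largest fluctuation of a $1$-Lipschitz function, at a fixed probability
level, has order $d^{1/4-1/(2\beta)}$. The bottleneck and the threshold
$\beta=2$ are the same as here. Theorem~\ref{thm4} concerns probabilities which
tend to zero with the dimension, allows two Lipschitz constants, and identifies
the leading constant.

(ii) No rate can be attached to the last assertion of Corollary~\ref{cor1}.
Given $\varepsilon_d\to0$, let the partial quotients of $\alpha$ grow fast
enough. For the jump sizes $1$ and $-\alpha$, the bound $\Sigma(t)\ge1/(4q)$
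from the proof of Corollary~\ref{cor2} then gives
$s_d(1,1)\ge\varepsilon_dd^{1/3}$ for infinitely many $d$.
\end{rem}

Two questions are left open. Theorem~\ref{thm1} gives no equivalent of the shift
when $S(N)=O(\log^2N)$, a range which includes the passage from bounded to
unbounded shifts. Also, for infinite L\'evy measures we have only shown that
$s_d(1,1)=o(d^{1/3})$. It would be interesting to compute $\ell$ when such a
measure produces a continuous singular law.

\end{document}
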